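# The Last Iterate of Geometrized Stochastic Gradient Methods for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex guarantees for stochastic gradient methods concern a randomly selected iterate, although the iterate one keeps is usually the last. The Geom-SARAH method of Horváth, Lei, Richtárik and Jordan draws every epoch length at random, so its last iterate might already be random enough. We determine the worst-case expected squared gradient norm of this iterate up to universal constants. After $T$ full-batch epochs with mini-batches of size $\sqrt n$, it is $\Theta\big(L\Delta/\sqrt{n+\sqrt n\,T}\big)$. The last iterate therefore converges at a uniform rate without any Polyak-Łojasiewicz condition. However, the decay in $T$ is due entirely to epochs of length zero, and no rate survives if they are removed. The lower bounds come from a bounded smooth objective that counts the restarts of the method running on it. The same construction gives one function on which gradient descent has a large gradient at a prescribed time, for every choice of step sizes in a given range.

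## 1 Introduction

Our setting is the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

with smooth, possibly nonconvex components and an attained minimum $f^\star$. The goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$.

### 1.1 The role of the random output

Descent arguments bound the sum of the squared gradient norms along a trajectory. Following Ghadimi and Lan [9], one obtains a guarantee by returning a random iterate. In this way SARAH [17, 18], SPIDER [6] and PAGE [16] reach complexity $O(n+\sqrt n/\epsilon^2)$, which is optimal [20].

Geom-SARAH [10] combines SARAH with the geometrically distributed epoch lengths of Lei and Jordan [14]. It returns the endpoint of a random epoch between $T$ and $(1+\delta)T$. Its general nonconvex guarantees require $\delta>0$.

### 1.2 The promise of geometrization

For a method with deterministic timing, the obstacle to a last-iterate bound is simple: the objective can be nearly flat until the final step and steep there. Geometrization seems to remove this obstacle. After $T$ epochs, the number of steps taken is uncertain by about $\sqrt T$ epochs, and every step depends on a random mini-batch. This suggests the following question.

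> *Can the internal randomness of a method replace the randomization of its output?*

### 1.3 The search for last-iterate guarantees

For general smooth objectives, gradients are known to vanish asymptotically [2]. Last-iterate rates are available under convexity or gradient domination [7, 10, 11, 15, 16]. Without such assumptions, the analysis in [10] gives a bound of order $1/\sqrt n$ that does not improve with further epochs.

The closest negative result is due to Drori and Shamir [4]. They show that a prescribed iterate of SGD with a given step-size sequence can have a gradient of constant size. This does not cover a random number of steps. We know of no earlier rate, and no matching lower bound, for that case.

### 1.4 Contributions

We answer the question for Geom-SARAH up to universal constants; see Table 1.

- For an output rule independent of the run, the worst-case error in the full-batch phase is proportional to the largest atom of the **number of nonempty epochs** (Theorems 2 and 3).
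- The last iterate converges at the exact rate $T^{-1/2}$. We also obtain the exact dependence on $\delta$ (Corollary 4).
- If epochs are never empty, no i.i.d. epoch lengths with finite mean give a uniform rate, for either SARAH or SVRG [12] (Theorem 6).
- Random or adaptive step sizes bounded away from zero give no rate for gradient descent either (Corollary 7).

**Table 1.** Complexity of reaching $\mathbb E\|\nabla f\|^2\le\epsilon^2$, with $L,\Delta,\sigma^2$ of constant order and $b_j=\lfloor\sqrt{m_j}\rfloor$. The $\Theta$ bounds refer to Definition 1.

| Method | Output | Complexity |
|---|---|---|
| SARAH, SPIDER, PAGE | random | $O(n+\sqrt n\,\epsilon^{-2})$ |
| Q-Geom-SARAH [10] | tail-randomized | $\tilde O(\epsilon^{-3}\wedge\sqrt n\,\epsilon^{-2})$ |
| Geom-SARAH [10] | last | no bound for $\epsilon^2\ll n^{-1/2}$ |
| **Q-Geom-SARAH** (Corollary 4) | last | $\Theta(\epsilon^{-6}\wedge\sqrt n\,\epsilon^{-4})$ |
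| **E-Geom-SARAH** (Corollary 4) | last | $\Theta(\epsilon^{-4})$ if $\epsilon^2\gg n^{-1/2}$; $\Theta(\sqrt n\,\epsilon^{-4})$ if $\epsilon^2\ll n^{-1/2}$ |
| **No empty epochs** (Theorem 6) | last | infinite for small $\epsilon$ |

Several ingredients have precedents. The upper bound uses the smoothing effect of laziness, familiar from Markov operators [19] and fixed-point iterations [3]. Generalization lower bounds store information in the iterate [1, 21]. Chains of saddle points appear in [5], and circuits are embedded in gradient descent in [8]. Our task is to count without error for arbitrarily long, at fixed smoothness, with a total decrease in $f$ independent of the count.

## 2 Preliminaries

### 2.1 Basic notation and definitions

Norms are Euclidean, $a\wedge b=\min\{a,b\}$, and $f_S=|S|^{-1}\sum_{i\in S}f_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide universal constants.

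**Assumption 1.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 2.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

Assumption 1 is the mean-square form used in the proofs of [10]. Our lower bounds hold on a smaller class.

**Definition 1.** The class $\mathcal B(L,\Delta)$ consists of the problems (1), in any dimension and with any starting point, in which every $f_i$ is $L$-smooth and takes values in $[-\Delta,0]$.

On this class $\|\nabla f_i\|^2\le2L\Delta$, so both assumptions hold with $\sigma^2=2L\Delta$.

### 2.2 Geometric distribution and empty epochs

A geometric variable $N$ with mean $M$ satisfies $\mathbb P(N=k)=p(1-p)^k$ for $k\ge0$, where $p=1/(M+1)$. An epoch with $N=0$ is called *empty*.

The definition displayed in [10] lists $k\ge1$, but its normalization, its mean and the proof of its Lemma 1 all include $k=0$. This detail turns out to decide whether the last iterate has a rate.

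## 3 Algorithm

**Geom-SARAH [10].** Starting from $\tilde x_0$, epoch $j=1,2,\dots$ proceeds as follows. Batches are sampled uniformly without replacement.

1. Set $x_0=\tilde x_{j-1}$ and $v_0=\nabla f_S(x_0)$, where $|S|=B_j$.
2. Draw a geometric $N_j$ with mean $m_j/b_j$.
3. For $k=0,\dots,N_j-1$, draw a batch $I$ of size $b_j$ and set
$$x_{k+1}=x_k-\eta_jv_k,\qquad v_{k+1}=v_k+\nabla f_I(x_{k+1})-\nabla f_I(x_k).$$
4. Set $\tilde x_j=x_{N_j}$.

We consider schedules with

$$m_j=B_j,\qquad 1\le b_j\le\sqrt{m_j},\qquad \eta_j=\frac{b_j}{2L\sqrt{m_j}},\qquad \eta_i\ge\frac{\eta_j}{2}\ \text{ for } i<j.$$

The integers $B_j$ increase strictly until they reach $n$, after which all parameters stay constant. Let $j_0$ be the number of epochs with $B_j<n$. Examples are Q-Geom-SARAH, with $B_j=j^2\wedge n$, and E-Geom-SARAH, with $B_j=4^j\wedge n$. In both we may take $b_j=1$ or $b_j=\lfloor\sqrt{m_j}\rfloor$.

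**Definition 2.** An *output rule* is an epoch index $R\ge1$, independent of the run, such that $B=B_R$ is deterministic. Let $Z$ be the number of nonempty epochs $j\le R$ with $B_j=B$. Define

$$\pi(R)=\max_{k\ge1}\mathbb P(Z=k),\qquad \mathrm{Err}(R)=\sup_{\mathcal B(L,\Delta)}\mathbb E\|\nabla f(\tilde x_R)\|^2 .$$

This covers the last iterate $R=T$ for every $T$, and every independent random $R>j_0$. We write $\lambda_j=\eta_jm_j/b_j=\sqrt{B_j}/(2L)$ and $\lambda=\lambda_R$.

## 4 Convergence Analysis

We begin with a single epoch, then give the matching bounds and their consequences. Proofs are in Appendix A.

### 4.1 One Epoch Analysis

**Theorem 1** ([10, Theorem 2]). Suppose Assumptions 1 and 2 hold and $2\eta_jL\le\min\{1,b_j/\sqrt{m_j}\}$. Then, from any starting point,

$$\mathbb E\|\nabla f(\tilde x_j)\|^2\le\frac{2}{\lambda_j}\,\mathbb E\big(f(\tilde x_{j-1})-f(\tilde x_j)\big)+\frac{\sigma^2\,\mathbf 1(B_j<n)}{B_j}.$$

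Put $D=\sup_j\mathbb Ef(\tilde x_j)-f^\star$ and $\Delta_f=f(\tilde x_0)-f^\star$. Summing Theorem 1 gives

$$D\le\Delta_f+\frac{\sigma^2}{4L}\sum_{j\le j_0}B_j^{-1/2}.$$

The sum is $O(\log n)$ for Q-Geom-SARAH and $O(1)$ for E-Geom-SARAH. On $\mathcal B(L,\Delta)$ we simply have $D\le\Delta$.

### 4.2 Complexity Analysis

**Theorem 2** (Upper bound). Under Assumptions 1 and 2, every output rule satisfies

$$\mathbb E\|\nabla f(\tilde x_R)\|^2\le\frac{2D}{\lambda}\,\pi(R)+\frac{\sigma^2\,\mathbf 1(B<n)}{B}.$$

Beyond Theorem 1, the proof uses only the randomness of which epochs are empty. The next theorem shows that the remaining randomness contributes nothing further.

**Theorem 3** (Exact worst case). There is a universal $B_0$ such that every output rule with $B\ge B_0$ satisfies

$$\frac{\Delta}{320\lambda}\,\pi(R)\ \le\ \mathrm{Err}(R)\ \le\ \frac{4\Delta}{\lambda}\,\pi(R).$$

Let $\mathrm{Comp}(\epsilon)$ be the expected number of component gradients used up to the first $T$ such that $\mathrm{Err}(T')\le\epsilon^2$ for all $T'\ge T$.

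**Corollary 4.** Let $n\ge B_0$.

1. Let $T>j_0$ and $\delta\in[0,1]$, and let $b$ be the final mini-batch size. If $R$ is uniform on $\{T,\dots,\lceil(1+\delta)T\rceil\}$, then
$$\mathrm{Err}(R)=\Theta\left(\frac{L\Delta}{\sqrt n\,\big(1+\delta T+\sqrt{(T-j_0)b/n}\,\big)}\right).$$

2. Let $b_j=\lfloor\sqrt{m_j}\rfloor$, and let $\chi=L\Delta/\epsilon^2$ exceed a universal constant. For Q-Geom-SARAH,
$$\mathrm{Comp}(\epsilon)=\Theta\big(\chi^3\wedge\sqrt n\,\chi^2\big).$$
For E-Geom-SARAH, it is $\Theta(\chi^2)$ when $\chi\le c\sqrt n$ and $\Theta(\sqrt n\,\chi^2)$ when $\chi\ge C\sqrt n$, with $c,C$ universal.

Dropping tail randomization thus doubles both exponents of $1/\epsilon$ for Q-Geom-SARAH. For E-Geom-SARAH, the worst-case error stays on a plateau between about $n$ and $n^{3/2}$ queries.

### 4.3 An objective that counts

The lower bound rests on a deterministic statement about a wider family of methods. A *run* is a sequence

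$$x_{t+1}=x_t-\eta_tv_t,\qquad v_t=\nabla f_{S_t}(x_t)+\alpha_t\big(v_{t^-}-\nabla f_{S_t}(x_{t^-})\big),\tag{2}$$

with $\alpha_0=0$. The step sizes, the nonempty batches $S_t$, the reals $\alpha_t$ and the reference times $t^-<t$ are otherwise arbitrary. In (2), step sizes are indexed by steps rather than epochs. Concatenating the inner steps of SARAH, SVRG or PAGE gives a run.

Call step $t$ *marked* if $|S_t|\ge B$. Let $\tau_1<\tau_2<\cdots$ be the marked steps, and put $\tau_0=0$.

**Theorem 5** (Counting). There is a universal $C_0$ with the following property. Fix $L,\Delta,W>0$, positive integers $n\ge B$, $J$ and $K$, and $V\ge\max\{2,B,K,LW\}$. There is a problem in $\mathcal B(L,\Delta)$ such that

$$\|\nabla f(x_t)\|^2\ge\frac{\Delta}{10W}$$

for every run and every $t\ge\tau_J+3K$ satisfying the following conditions.

- **(a)** Every step before $t$ has $1/V\le L\eta\le2$, and any $K$ consecutive steps before $t$ have $L\sum\eta\ge C_0\log V$.
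- **(b)** $\tau_J-\tau_c\le V(J-c)^3$ for $0\le c<J$.
- **(c)** $\sum_{\tau_J\le t'<t}\eta_{t'}\le W$.

Neither the delay $3K$ nor the size of the gradient depends on $J$.

In the construction, each step leaves a trace in fresh coordinates, and the sampling noise reveals the batch size. These traces are read, and the count is passed on by pushing one coordinate off an unstable equilibrium. The scale of the mechanism grows geometrically with the count, so the decrease in $f$ spent on counting is summable.

### 4.4 Other epoch lengths and random step sizes

**Theorem 6.** Fix $B_j=n\ge2$, $b_j=b<n$ and $\eta_j=\eta\le1/(2L)$. Let the epoch lengths be i.i.d. copies of any nonnegative integer variable $N$ with finite mean and $p=\mathbb P(N=0)<1$.

1. For the SARAH or SVRG estimator, $\mathrm{Err}(T)\ge cL\Delta/\sqrt{1+pT}$ for all large $T$.
2. For the SARAH estimator, if $N\le b/(4L^2\eta^2)$ almost surely, then $\mathrm{Err}(T)\le CL\Delta/\sqrt{1+pT}$.

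Here $c,C>0$ depend on $n$, $L\eta$ and the law of $N$, but not on $T$.

Lengths uniform on $\{0,\dots,m\}$, as in the original SARAH [17], therefore give the rate $T^{-1/2}$ for small enough $\eta$. Geometric lengths on $\{1,2,\dots\}$, as in PAGE observed at its refresh times, give no rate.

*Remark.* If all components coincide, $\tilde x_T$ is the gradient descent iterate with index $N_1+\dots+N_T$. Its error is at most $(2\Delta/\eta)\max_k\mathbb P(N_1+\dots+N_T=k)$, which is $O(T^{-1/2})$ under either geometric convention. So it is the sampling noise that destroys the rate, by making restarts visible to the objective.

**Corollary 7.** Consider gradient descent, with $n=1$.

1. Let $\theta\in(0,1]$ and $T\ge C\theta^{-1}\log(2/\theta)$, with $C$ universal. There is one problem in $\mathcal B(L,\Delta)$ on which
$$\|\nabla f(x_T)\|^2=\Omega\left(\frac{\theta L\Delta}{\log(2/\theta)}\right)$$
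for every sequence of step sizes in $[\theta/L,2/L]$, however it is chosen.

2. For i.i.d. step sizes uniform on $[0,1/L]$ and large $T$, the worst case of $\mathbb E\|\nabla f(x_T)\|^2$ is $\Omega(L\Delta/\log T)$.

## 5 Conclusion

The last iterate of Geom-SARAH converges on general nonconvex finite sums, and we have determined its rate. A smooth objective can count every epoch that moves the iterate. Once the batch size has stopped growing, only randomness that leaves no trace on the trajectory improves the worst case.

Two limitations remain. Our hard instances have dimension growing with $T$, and the rate in fixed dimension is open. We also treat only output rules independent of the run, which excludes selecting the smallest observed full gradient.

# Appendix

## A Proofs

### A.1 Proof of Theorem 2

Let $p$ be the probability that an epoch with $B_j=B$ is empty.

If $B<n$, then $R$ is deterministic and $\pi(R)=1-p$. The expected decrease in epoch $R$ is at most $(1-p)D$, so Theorem 1 gives the claim.

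Now let $B=n$. Put $z_0=\tilde x_{j_0}$, and obtain $z_{k+1}$ from $z_k$ by one epoch conditioned to be nonempty. Let $Z_j$ count the nonempty epochs among $j_0+1,\dots,j$. These epochs share their parameters, so the method can be realized as $\tilde x_j=z_{Z_j}$, with $(Z_j)$ independent of $(z_k)$.

Let $d_k=\mathbb Ef(z_k)-\mathbb Ef(z_{k+1})$. By Theorem 1, the expected decrease of a full-batch epoch is nonnegative from any starting point. Empty epochs contribute zero to it, so $d_k\ge0$. Also $\sum_kd_k\le D$. For $j>j_0$, Theorem 1 gives

$$\lambda\,\mathbb E\|\nabla f(\tilde x_j)\|^2\le2(1-p)\sum_{k\ge0}\mathbb P(Z_{j-1}=k)\,d_k\le2\sum_{k\ge0}\mathbb P(Z_j=k+1)\,d_k .$$

Averaging over $j=R$ bounds the right side by $2\pi(R)D$. ∎

### A.2 Preparation for the Proof of Theorem 5

**Normalization.** Multiplying the $f_i$ by $8/L$, and the step sizes and $W$ by $L/8$, preserves the iterates and the claim. So take $L=8$. Replacing $f_i(x)$ by $\nu^2f_i(x/\nu)$ and $x_0$ by $\nu x_0$ multiplies both $\Delta$ and $\|\nabla f(x_t)\|^2$ by $\nu^2$. So take $\Delta=10W$. We must arrange that $\|\nabla f(x_t)\|\ge1$.

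Set $\omega=1/(C_1V)$, where $C_1$ is a large universal constant, and choose $C_0$ large after $C_1$. If the hypotheses can be met at all, then $K\ge3$ and $1\le W\le V$. Moreover, before time $t$,

$$20\omega\le\eta\le1,\qquad\text{and any $K-2$ consecutive step sizes sum to at least }244\log(1/\omega).\tag{3}$$

**Switches.** For a set $P$ and a margin $\mu\in(0,1]$, Lemma 9 provides a $4/\mu^2$-smooth function $[P]_\mu$ with values in $[0,1]$. It equals $1$ on $P$ and $0$ at distance at least $\mu$ from $P$.

**Fuses.** Let $H(s)=\int_0^s\min\{\max\{\xi,0\},1\}\,d\xi$. A *fuse* of scale $r$ is a coordinate $x$ that contributes $-r^2H(x/r)$ to the objective. When no other term acts on it, $s=x/r\ge0$ moves *freely*:

$$s^+=s+\eta\min\{s,1\}.$$

A free fuse at zero stays there. By (3) and $1+\eta\ge e^{\eta/2}$, a free fuse with $s\ge\omega^{122}$ reaches $s\ge1$ within $K-2$ steps.

**Stages.** There is a stage $(k,c)$ for all integers $0\le k\le VJ^3+4$ and $0\le c\le J$. Its scale is

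$$r_c=\omega^5\,2^{(c-J)/K}\quad(c<J),\qquad r_J=1 .$$

*All coordinates of a stage are written in units of its scale.* A stage with $c<J$ has the following coordinates:

- a fuse $s$, called its *runner*;
- a *tape* $u=(u_h)$ and fuses $z=(z_h)$, called *stamps*, for $0\le h\le\lceil3K/\omega\rceil$;
- *sensors* $y_l\in\mathbb R^n$ and *latches* $w_l\in\mathbb R$, for $0\le l<K$.

A stage with $c=J$ has only a runner.

The runner will write one trace on the tape per step, and the stamps will record where it stood at a known time. Counting the traces from the stamp onward then gives the current time, whatever the step sizes were.

Let $A_h$ be the switch of the interval $[1+h\omega,\,1+(h+1)\omega]$ with margin $\omega$. Two points at which $A_h$ is nonzero are less than $3\omega$ apart.

Call $(u,z)$ a *record of age* $a\ge0$ if there are positions $\cdots<p_{-1}<p_0<p_1<\cdots$, finitely many and with gaps at least $10\omega$, such that:

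- $z_h\ne0$ only if $A_h(p_0)\ne0$;
- $u_h\ne0$ only if $A_h(p_l)\ne0$ for some $l<a$;
- for each $0\le l<\min\{a,2K+1\}$, some $h$ has $A_h(p_l)\ne0$ and $u_h\ge\omega^8$.

The record is *legible* if $\max_hz_h\ge1$.

**Lemma 8.** A legible record of age $a\le2K$ is at distance at least $\omega^8$ from every record of a different age, and from every pair with $z=0$.

*Proof.* The second claim is clear. Suppose a record $(u',z')$ of age $a'$, with positions $p'_l$, is at distance less than $\omega^8$. Then $z'_h\neq0$ at an index where $z_h\ge1$, so $|p_0-p_0'|<3\omega$.

For each $0\le l<a$, the tape $u'$ is nonzero at the index supplied by the third condition. Hence $|p_l-p'_{l'}|<3\omega$ for some $l'<a'$. Since $p'_{l'}>p_0'-6\omega$, we have $l'\ge0$. The gap condition makes $l\mapsto l'$ injective, so $a\le a'$.

Exchanging the two tapes gives $\min\{a',2K+1\}\le a$. Thus $a'=a$. ∎

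For $K-1\le a\le2K$, let $\mathrm{tick}_a(u,z)$ be the switch of the set of legible records of age $a$, with margin $\omega^8$. We also use the sets

$$Y=\Big\{\eta\,\omega^{21}\,\frac{\mathbf 1_S}{|S|}:\ |S|\ge B,\ 20\omega\le\eta\le1\Big\},$$

$$P_q=\{w\in\mathbb R^K:\ q\text{ entries are at least }\omega^{52}\text{ and the others are }0\}.$$

Distinct sets $P_q$ are at distance at least $\omega^{52}$. Furthermore,

$$\mathrm{dist}\Big(\eta\,\omega^{21}\frac{\mathbf 1_{S'}}{|S'|},\,Y\Big)\ge\omega^{23}\qquad\text{if }|S'|<B\text{ and }\eta\ge20\omega.\tag{4}$$

To see this, compare $\beta'\mathbf 1_{S'}$ with $\beta\mathbf 1_S\in Y$. On a coordinate in $S\setminus S'$ they differ by $\beta$. On a coordinate in $S'$ they differ by at least $\beta'-\beta$. So their distance is at least $\beta'/2\ge10\omega^{22}/V\ge\omega^{23}$.

**Gates.** A *gate* is a term

$$-\,\text{gain}\cdot r_{\rm out}^2\cdot\text{multiplier}\cdot\psi(\text{output}),$$

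where $r_{\rm out}$ is the scale of the output. For a scalar output, $\psi(o)=o\cdot[\{0\}]_1(o)$. For a sensor, component $i$ uses $\psi(y)=\langle e_i,y\rangle\,[\{0\}]_1(y)$. This is the only dependence on $i$.

Each stage $(k,c)$ with $c<J$ owns the gates below. Here $c\le c'\le c+2K$, $c'<J$ and $0\le q\le K$, and $s'$ is the runner of stage $(k+2,c')$. Ticks are evaluated on the owner's $(u,z)$.

| Gate | Multiplier | Output | Gain |
|---|---|---|---|
| write $(h)$ | $A_h(s)$ | $u_h$ | $\omega^{7}$ |
| sense $(l)$ | $\mathrm{tick}_{K-1+l}$ | $y_l$ | $\omega^{21}$ |
| latch $(l)$ | $\mathrm{tick}_{K+l}\cdot[Y]_{\omega^{23}}(y_l)$ | $w_l$ | $\omega^{51}$ |
| stamp $(c',h)$ | $\mathrm{tick}_{2K}\cdot A_h(s')$ | $z_h$ of $(k+2,c')$ | $\omega^{121}$ |
| ignite $(c',q)$ | $\mathrm{tick}_{2K}\cdot\big[[1,\infty)\big]_1(s')\cdot[P_q]_{\omega^{52}}(w)$ | runner of $(k+3,(c'+q)\wedge J)$ | $\omega^{121}$ |

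We omit gates that refer to nonexistent stages, and the latch gate with $k=l=0$.

Let $\mathcal E$ be the sum of $r^2H$ over all fuses, and set

$$F_i=-\mathcal E+\text{(sum of all gates)}.$$

**Starting point.** The runners of $(1,0)$ and $(2,0)$ start at $1$. The runner of $(0,0)$ starts at $K+1$, with tape $u_h=\omega^7\sum_{p=1}^KA_h(p)$. Stages $(0,0)$ and $(1,0)$ have $z_0=1$, so they hold legible records of ages $K$ and $0$. All other coordinates are zero.

### A.3 Proof of Theorem 5

**Step 1: smoothness and range.** A gate contains at most three switches besides $\psi$. Let $\mu$ be its smallest margin and let $\varrho=r_{\rm out}/r_c$, where $r_c$ is the owner's scale. Every variable of the gate has scale at least $r_c$. By the product rule, the gate is $O(\text{gain}\cdot\varrho^2/\mu^2)$-smooth in the original coordinates.

For the first three types $\varrho=1$. For the last two, $\varrho\le8\omega^{-5}\le\omega^{-6}$. The margins of the five types are at least $\omega,\ \omega^8,\ \omega^{23},\ \omega^{8},\ \omega^{52}$. Hence every gate is $O(\omega^5)$-smooth and has absolute value at most $\omega^5r_c^2$.

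Each stage owns at most $\omega^{-3}$ gates, and its variables occur in gates of at most $\omega^{-1}$ owners. So each coordinate occurs in at most $\omega^{-4}$ gates. Adding the two-sided quadratic bounds shows that the sum of the gates is $O(\omega)$-smooth. Since $\mathcal E$ is $1$-smooth, $F_i$ is $2$-smooth.

A gate vanishes unless some fuse of its owner is at least $1/2$. That fuse contributes at least $r_c^2/8$ to $\mathcal E$, while all the owner's gates together have absolute value at most $\omega^2r_c^2$. Therefore

$$-\tfrac32\mathcal E\le F_i\le-\tfrac12\mathcal E\le0.\tag{5}$$

In particular, $\|\nabla F_i\|^2\le4|F_i|$.

Let $\Phi(\xi)=\xi$ for $\xi\ge-\Delta/2$. Extend it so that $\Phi''=1/\Delta$ on $(-3\Delta/2,-\Delta/2)$ and $\Phi=-\Delta$ below that interval. Define $f_i=\Phi\circ F_i$.

Then $f_i$ takes values in $[-\Delta,0]$, and it is smooth with constant $2+4(3\Delta/2)/\Delta=8$. The minimum of $f$ is attained wherever $\mathcal E\ge3\Delta$. So the problem belongs to $\mathcal B(8,\Delta)$.

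**Step 2: the trajectory.** Fix the realized step sizes, batches, coefficients and reference times, and first run (2) on the functions $F_i$.

Let block $k$ consist of the steps $kK-1,\dots,(k+1)K-2$, and let $q_k$ be its number of marked steps. Step $-1$ counts as unmarked. Put

$$c_0=c_1=c_2=0,\qquad c_{k+3}=(c_{k+2}+q_k)\wedge J .$$

Let $k^*$ be the first index with $c_{k^*}=J$. By (b), stage $(k^*,J)$ exists. Call the stages $(k,c_k)$ with $k\le k^*$ *active*. We claim the following up to time $t$.

1. Inactive stages remain at zero.
2. For $k\ge3$, the active runner is zero until step $(k-2)K$ pushes it into $[\omega^{122},1]$. Apart from this push, all active runners move freely.
3. For $2\le k<k^*$, the active stamps are zero until step $(k-1)K$ sets $z_h=\eta\omega^{121}A_h(s)$. Apart from this push, all active stamps move freely.
4. Every step adds $\eta\omega^7A_h(s)$ to each active tape entry $u_h$.
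5. Step $kK+l$ sets the active latch $w_l$ to at least $\omega^{52}$ if step $kK-1+l$ is marked. Latches do not move otherwise.

We argue by induction on the time $t'$.

*Ticks.* Consider an active stage with $2\le k<k^*$. At time $(k-1)K$ its runner is at some $p_0\in[1,K+1]$. Its next $2K$ positions lie in $[1,3K+1]$, which the tape covers. Once the runner is at least $1/2$, every step advances it by at least $10\omega$.

By claims 3 and 4, either $z=0$, or $(u,z)$ is a record of age $t'-(k-1)K$. The record is legible from age $K-1$ onward, because one stamp is at least $\omega^{122}$ at age $1$. For $k=0,1$, the same holds by the choice of starting point. Lemma 8 now gives

$$\mathrm{tick}_a=\mathbf 1\{t'=(k-1)K+a\}.$$

All gates owned by inactive stages have multiplier zero.

*Gates act only on their outputs.* Multipliers are nonnegative and differentiable, so a gate with multiplier zero has zero gradient.

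A gate with nonzero multiplier has an output that has never been pushed. For write gates this holds because the runner visits $\{A_h\ne0\}$ at most once. For the other gates it follows from the formula for the ticks. The output is therefore zero, and so is $\psi$. The gate's gradient consequently lies entirely in its output coordinates.

*The estimator.* Outside the sensors, all $\nabla F_i$ thus agree at every visited point. By induction in (2), the estimator is exact in those coordinates.

In an active sensor $y_l$, all component gradients vanish before step $kK-1+l$, so the correction term in (2) vanishes there. That step sets

$$y_l=\eta\,\omega^{21}\,\mathbf 1_S/|S|,$$

where $S$ is its batch. By (4), the latch multiplier at the next step is $1$ if $|S|\ge B$ and $0$ otherwise. The sensor may keep moving afterwards, but it is never read again. This proves claims 4 and 5.

*Passing on the count.* At time $(k+1)K$, the latches of active stage $k$ lie in $P_{q_k}$. Suppose $c_{k+2}<J$. Then the only nonzero runner with index $k+2$ is that of $(k+2,c_{k+2})$. It is at least $1$, and $0\le c_{k+2}-c_k\le2K$.

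So this stage is stamped, and exactly one ignite gate acts. It pushes the runner of $(k+3,c_{k+3})$ to $\eta\omega^{121}\in[\omega^{122},1]$. If $c_{k+2}=J$, no stamp or ignite gate acts. This proves claims 1–3 and completes the induction.

**Step 3: the total decrease.** Consider an active stage $(k,c)$ with $c<J$. At most four of its fuses are nonzero: the runner and three stamps. None starts moving before time $\tau_c$, and each starts at a value at most $K+1$. By (b) and (c), up to time $t$ each is at most

$$K+1+(\tau_J-\tau_c)+W\le4V(J-c)^3 .$$

If $k\ge3$, then $\tau_c\le(k-2)K\le\tau_J+1$. Hence at most $\tau_J-\tau_c+5\le4V(J-c)^3$ active stages share the index $c$. Since $H(s)\le s$ for $s\ge0$, all these stages contribute at most

$$64V^2\omega^{10}\sum_{i\ge1}i^6\,4^{-i/K}=O(V^2K^7\omega^{10})\le1$$

to $\mathcal E$.

The runner of $(k^*,J)$ is pushed after time $\tau_J$, so it contributes at most $1+W$. Thus $\mathcal E\le3W$, and (5) gives $F_i>-5W=-\Delta/2$ along the run. So $f_i=F_i$ near every visited point, and the runs on $(f_i)$ and $(F_i)$ coincide up to time $t$.

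**Step 4: the final gradient.** The runner of $(k^*,J)$ is pushed no later than step $\tau_J+K+1$. It is therefore at least $1$ from time $\tau_J+2K$ onward. At time $t$, the partial derivative of $f$ in this coordinate is $-r_JH'(s)=-1$. ∎

### A.4 Proof of Theorem 3

For the upper bound, apply Theorem 2 with $D\le\Delta$ and $\sigma^2=2L\Delta$. If $B<n$, then $\pi(R)\ge1/2$ and $\sigma^2/B\le\Delta/\lambda\le2\Delta\pi(R)/\lambda$.

For the lower bound, let $\eta$, $b$ and $M=B/b$ be the step size, mini-batch size and mean length of the epochs with $B_j=B$. Choose $J\ge1$ with $\mathbb P(Z=J)=\pi(R)$. Apply Theorem 5 with

$$V=B^3,\qquad W=8\lambda=8\eta M,\qquad K=\Big\lceil\frac{2C_0\log V}{L\eta}\Big\rceil .$$

We have $1/(L\eta)=2M/\sqrt B$ and $\sqrt B\le M\le B$. For $B\ge B_0$ it follows that $3K\le M/4$ and $V\ge\max\{2,B,K,LW\}$. All step sizes up to epoch $R$ lie in $[\eta/2,1/(2L)]$, so (a) holds.

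Up to epoch $R$, the marked steps are exactly the first steps of the nonempty epochs with $B_j=B$. Condition on $Z=J$. This leaves the earlier epochs unaffected. The $J$ nonempty epochs have independent lengths, each with mean $M+1$ and all atoms at most $1/M$.

We have $\mathbb E\tau_1\le\sum_{B_j<B}B_j\le B^2$, and every later gap has mean $M+1\le B^2$. By Markov's inequality, (b) fails with probability at most

$$\sum_{i\ge1}\frac{iB^2}{Vi^3}\le\frac2B\le\frac14 .$$

The output is $x_t$ with $t=\tau_J+N$, where $N$ is the length of the $J$-th of these epochs. Each of the events $N<3K$ and $N>8M$ has probability at most $1/4$.

So all hypotheses of Theorem 5 hold with conditional probability at least $1/4$. In that case $\|\nabla f(\tilde x_R)\|^2\ge\Delta/(80\lambda)$. ∎

### A.5 Complexity Analysis: Proof of Corollary 4

**Part 1.** Here $p=b/(n+b)\le1/2$, and given $R$ we have $Z\sim\mathrm{Bin}(R-j_0,1-p)$. Lemma 10 gives

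$$\pi(R)=O\big((1+(T-j_0)p)^{-1/2}\big).$$

For each $k\ge1$, the expected number of epochs $j$ with $Z_j=k$ is $1/(1-p)\le2$. Since $R$ is uniform on at least $1+\delta T$ values, also $\pi(R)\le2/(1+\delta T)$.

Conversely,

$$\mathrm{Var}\,Z\le p\,(T-j_0+\delta T+1)+(\delta T+1)^2,$$

and $\mathbb P(Z=0)\le\mathbb P(Z=1)$. Lemma 10 therefore gives the matching lower bound on $\pi(R)$. Now apply Theorem 3.

**Part 2.** For $T\le j_0$ with $B_T\ge B_0$, Theorem 3 gives $\mathrm{Err}(T)=\Theta(L\Delta/\sqrt{B_T})$. Epoch $j$ costs $\Theta(B_j)$ queries in expectation.

For Q-Geom-SARAH, the error is thus $\Theta(L\Delta/T)$ when $T\le\sqrt n$. By part 1 it is $\Theta(L\Delta\,n^{-1/4}T^{-1/2})$ afterwards. The cost of $T$ epochs is $\Theta(T^3\wedge nT)$, and solving for $T$ gives the claim.

For E-Geom-SARAH, the cost up to $T\le j_0$ is $\Theta(B_T)$, which gives $\Theta(\chi^2)$. When $\chi\ge C\sqrt n$, part 1 requires $T-j_0=\Theta(\chi^2/\sqrt n)$ further epochs, each of cost $\Theta(n)$. ∎

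### A.6 Proof of Theorem 6

Here $Z\sim\mathrm{Bin}(T,1-p)$.

**Part 1.** Let $\bar N=\mathbb E[N\mid N\ge1]$. Set

$$K=\Big\lceil\frac{C_0\log V}{L\eta}\Big\rceil,\qquad W=12K\eta\bar N .$$

Both grow logarithmically in $V$, so we can fix $V\ge\max\{n,K,LW,1/(L\eta),8\bar N\}$ independently of $T$. Let $k$ be a mode of $Z$ and put $J=k-3K+1$, which is positive for large $T$. Apply Theorem 5 with $B=n$.

Given $Z=k$, the output comes $3K$ nonempty epochs after step $\tau_J$, so $t\ge\tau_J+3K$. Condition (a) holds. By Markov's inequality, (b) fails with probability at most $2\bar N/V\le1/4$, and (c) fails with probability at most $1/4$. Hence

$$\mathrm{Err}(T)\ge\mathbb P(Z=k)\,\frac{\Delta}{20W},$$

and Lemma 10 finishes the proof.

**Part 2.** We use the standard SARAH estimate, as in [18]. Fix an epoch length $N\ge1$ and let $e_k=v_k-\nabla f(x_k)$. This is a martingale starting at zero, with

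$$\mathbb E\|e_k\|^2\le\frac{L^2\eta^2}{b}\sum_{l<k}\mathbb E\|v_l\|^2 .$$

The bound on $N$ gives $\sum_{k<N}\mathbb E\|e_k\|^2\le\frac14\sum_{k<N}\mathbb E\|v_k\|^2$. By smoothness,

$$f(x_{k+1})\le f(x_k)-\frac\eta2\Big(\|\nabla f(x_k)\|^2+(1-L\eta)\|v_k\|^2-\|e_k\|^2\Big).$$

Summing yields $\mathbb Ef(x_N)\le f(x_0)-\frac\eta2\|\nabla f(x_0)\|^2$.

With $z_k$ as in A.1, it follows that $\sum_k\mathbb E\|\nabla f(z_k)\|^2\le2\Delta/\eta$. Since $\tilde x_T=z_Z$ with $Z$ independent of $(z_k)$, we get $\mathrm{Err}(T)\le(2\Delta/\eta)\max_k\mathbb P(Z=k)$. Apply Lemma 10. ∎

### A.7 Proof of Corollary 7

Take $n=B=1$. Every step is marked, so $\tau_c=c-1$ for $c\ge1$ and (b) holds. Put $J=T-3K+1$ and $W=6K/L$. Then $T=\tau_J+3K$ and (c) holds. Whenever (a) holds, Theorem 5 gives

$$\|\nabla f(x_T)\|^2\ge\frac{L\Delta}{60K}.$$

For part 1, take $V=C'/\theta^2$ with $C'$ a large universal constant, and $K=\lceil C_0\theta^{-1}\log V\rceil$. Then $V\ge6K$, and (a) always holds.

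For part 2, take $V=4T$ and $K=\lceil C'\log T\rceil$. With probability at least $3/4$, every step has $L\eta\ge1/V$. By Hoeffding's inequality, the probability that some $K$ consecutive steps have $L\sum\eta<K/4$ is at most $Te^{-K/8}\le1/4$. So (a) holds with probability at least $1/2$. ∎

## B Miscellaneous

**Lemma 9.** For every nonempty $P\subseteq\mathbb R^d$ and $\mu>0$, there is a $4/\mu^2$-smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $P$ and $0$ on $Q=\{x:\mathrm{dist}(x,P)\ge\mu\}$. It satisfies $\|\nabla\varphi\|\le3/\mu$.

*Proof.* We use the regularization of Lasry and Lions [13]. Set

$$g(y)=\min\Big\{1,\frac{\mathrm{dist}(y,Q)^2}{\mu^2}\Big\},\qquad\varphi(x)=\sup_y\Big\{g(y)-\frac{2\|x-y\|^2}{\mu^2}\Big\}.$$

Then $g\le\varphi\le1$, so $\varphi=1$ on $P$. For $x\in Q$ we have $g(y)\le\|x-y\|^2/\mu^2$, so $\varphi(x)=0$.

The function $\varphi(x)+2\|x\|^2/\mu^2$ is a supremum of affine functions and hence convex. On the other hand,

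$$\varphi(x)-\frac{2\|x\|^2}{\mu^2}=\sup_y\Big\{\Big(g(y)-\frac{\|y\|^2}{\mu^2}\Big)-\frac{\|y-2x\|^2}{\mu^2}\Big\}.$$

The expression in braces is jointly concave in $(x,y)$, so this function is concave. Therefore $\varphi$ is $4/\mu^2$-smooth. Since $0\le\varphi\le1$, we also have $\|\nabla\varphi\|^2\le8/\mu^2$. ∎

**Lemma 10.** An integer-valued random variable with variance $v$ has an atom of mass $\Omega\big((1+v)^{-1/2}\big)$. If it is binomial, every atom has mass $O\big((1+v)^{-1/2}\big)$.

*Proof.* By Chebyshev's inequality, at most $4\sqrt v+1$ integers carry mass at least $3/4$. The characteristic function of a binomial variable has modulus at most $e^{-v(1-\cos\xi)}$ at $\xi$, and Fourier inversion gives the second claim. ∎
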